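\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]

\title{Why one quadratic decides propagation in the\\
Munro Krull--B\"orgers tree model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gap junctions can block an action potential by being too strong as well as
by being too weak. Munro Krull and B\"orgers explained this for a tree of
identical cells with a cubic firing current, in which each cell treats its
downstream neighbors as being at rest. We give a short algebraic proof of
their propagation criterion and of their description of the propagation
region. It uses the convergence of a monotone sequence and the sign of one
quadratic. It also gives the boundary of the region and the optimal
conductance in closed form, and shows that one boundary point, where
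propagation in fact fails, must be removed from the original statements.
\end{abstract}

\section{Introduction}

Gap junctions carry current between neighboring cells, and can therefore pass
an action potential from one cell to the next. In a branching network they
have two opposing effects. The junction with the upstream neighbor charges a
cell, while those with the downstream neighbors drain it. That weak coupling
can stop a wave in a chain of bistable cells is classical \cite{Keener}. On a
tree, strong coupling can prevent outward propagation too \cite{HJSS,KKM}.

Munro Krull and B\"orgers \cite{MB} captured both effects in a
one-dimensional map, which takes the voltage in one layer of a tree to the
voltage in the next. Their main result has two parts
\cite[Theorems 3.1 and 3.2]{MB}. The first says that the signal survives
exactly when a certain line does not rise above a certain arc of the cubic
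firing current. The second describes the conductances and branching ratios
for which this happens. Both are obtained from figures. For the first, one
constructs the iterates of a map that may have a jump. For the second, one
follows two rotating lines, one of which is anchored at a point that moves
along the cubic.

Here we replace both constructions by a factorization. The line in the
criterion meets the cubic at a known point, and dividing out that root leaves
a quadratic. Its sign determines the position of the line, the limit of the
iterates, and the propagation region. We never need to locate the jump of the
map, or to know whether there is one. We keep the model and hypotheses of
\cite{MB} and use none of its results. We obtain its two statements for all
parameter pairs except one, and show that they are false at that pair.

\section{Response of a single cell}

\subsection{The firing current}

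Fix a threshold voltage $v_T$ with $0<v_T<1/2$. The firing current is
\[
F(v)=vf(v), \qquad f(v)=(v-v_T)(1-v).
\]
The parabola $f$ increases strictly up to its vertex $v_E=(1+v_T)/2$, where
\[
f(v_E)=F'(v_E)=\frac{(1-v_T)^2}{4}.
\]
So $v_E$ is the positive voltage at which a line through the origin is
tangent to the graph of $F$. The \emph{critical segment} is the part of that
graph between the local minimum $v_{\min}$ and the inflection point
$v_i=2v_E/3$. Since $F'(v_T/2)=v_T^2/4>0$, we have
\begin{equation}\label{eq:order}
v_{\min}<\frac{v_T}{2}<\frac{v_E}{2}<v_i<v_E .
\end{equation}

\subsection{The cell stops at its first equilibrium}

Couple the cell with conductance $g>0$ to an upstream neighbor at voltage
$v_u>0$, and with total conductance $gk$ to downstream neighbors at voltage
$0$. Here $k\ge0$ is real. Then
\[
\frac{dv}{dt}=F(v)+g(v_u-v)-gkv=g\bigl(v_u-\psi(v)\bigr),
\qquad \psi(v)=(k+1)v-\frac{F(v)}{g}.
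\]
From $v=0$, the voltage climbs toward the smallest solution of $\psi(v)=v_u$,
denoted by $\varphi(v_u)$. We have $\psi(0)=0$, and $\psi(v)\le0$ for $v\le0$.
The intermediate value theorem therefore gives
\begin{equation}\label{eq:first}
0<v_u\le\psi(w)\quad\Longrightarrow\quad 0<\varphi(v_u)\le w .
\end{equation}

\section{Propagation from layer to layer}

\subsection{Model}

In the tree model of \cite{MB}, the root is held at voltage $1$, and every
other cell responds to its parent in the way just described. The voltages in
successive layers are
\[
v_0=1,\qquad v_{j+1}=\varphi(v_j),
\qquad\text{so that}\qquad v_j=\psi(v_{j+1}).
\]
The fixed points of $\psi$ are the solutions of $F(v)=gkv$. If $gk>F'(v_E)$,
the only one is $0$. If $gk\le F'(v_E)$, then $f(v)=gk$ has solutions
$v_-\in[v_T,v_E]$ and $v_+\in[v_E,1]$, possibly equal, and
\begin{equation}\label{eq:roots}
F(v)-gkv=v(v-v_-)(v_+-v).
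\end{equation}
For $k=0$ they are $v_T$ and $1$, while $v_+<1$ for $k>0$. Propagation is
called \emph{persistent} if $gk\le F'(v_E)$ and $v_j\to v_+$.

\subsection{One quadratic determines the limit}

Suppose that $gk\le F'(v_E)$. The line through $(v_+,F(v_+))$ with slope
$g(k+1)$ is the graph of $G(v)=gkv-g(v_+-v)$. Adding $g(v_+-v)$ to both sides
of \eqref{eq:roots} yields
\begin{equation}\label{eq:key}
F(v)-G(v)=g\bigl(v_+-\psi(v)\bigr)=(v_+-v)\,q(v),
\qquad q(v)=v(v-v_-)+g .
\end{equation}
The quadratic $q$ is smallest at $c=v_-/2$, where
\[
q(c)=g-\frac{v_-^2}{4}.
\]
By \eqref{eq:order}, $v_{\min}<c<v_i<v_+$. So $F-G$ has the sign of $q$ along
the critical segment, and $q$ attains its minimum there. It follows that
\begin{equation}\label{eq:line}
\text{the line}\quad
\begin{cases}
\text{is strictly below the segment} & \text{if } v_-<2\sqrt g,\\
\text{is tangent to it at $c$ and below it elsewhere} & \text{if } v_-=2\sqrt g,\\
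\text{is above it at $c$ and nowhere tangent to it} & \text{if } v_->2\sqrt g.
\end{cases}
\end{equation}
In \cite{MB}, $g_{\min}$ is the slope of the tangent from $(1,0)$ to the
critical segment. Taking $k=0$ in \eqref{eq:line} shows that
\[
g_{\min}=\frac{v_T^2}{4}.
\]

\begin{theorem}\label{thm:limit}
Let $0<v_T<1/2$, $g>0$, and $k\ge0$. If $gk>F'(v_E)$, then $v_j\to0$. If
$gk\le F'(v_E)$, then $v_j$ converges to $v_+$ or to $0$, and for
$(g,k)\ne(g_{\min},0)$ the following are equivalent.
\begin{itemize}
\item[(a)] $v_j\to v_+$.
\item[(b)] The graph of $G$ stays below the critical segment, apart from a
possible tangency.
\item[(c)] $v_-\le2\sqrt g$.
\end{itemize}
At $(g,k)=(g_{\min},0)$, conditions (b) and (c) hold, but $v_j\to0$.
\end{theorem}

\begin{proof}
If $0<v_j\le\psi(v_j)$, then \eqref{eq:first} gives
$0<v_{j+1}\le v_j=\psi(v_{j+1})$. Since $\psi(1)=1+k\ge1$, induction shows
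that the sequence is positive and non-increasing. Let $\ell$ be its limit.
Passing to the limit in $v_j=\psi(v_{j+1})$ gives $\ell=\psi(\ell)$. Hence
$\ell=0$ if $gk>F'(v_E)$.

Now let $gk\le F'(v_E)$, so that $\ell\in\{0,v_-,v_+\}$. Conditions (b) and
(c) are equivalent by \eqref{eq:line}.

Suppose that (c) fails. Then $q(c)<0$, and \eqref{eq:key} gives
$\psi(c)>v_+\ge\ell$. So $v_j\le\psi(c)$ for some $j$. This is also true at
$(g_{\min},0)$, where $q(c)=0$ and $\psi(c)=v_+=v_0$. In both cases
\eqref{eq:first} gives $\ell\le v_{j+1}\le c<v_-$, and therefore $\ell=0$.

Suppose that (c) holds and $(g,k)\ne(g_{\min},0)$. Then $q\ge0$ everywhere,
and \eqref{eq:key} at $v=v_{j+1}$ reads
\[
g\,(v_j-v_+)=q(v_{j+1})\,(v_{j+1}-v_+).
\]
If $k>0$, then $v_0>v_+$, and this identity forces $v_j>v_+$ for all $j$. If
$k=0$, then $v_0=v_+$ and $q\ge g-g_{\min}>0$, and it forces $v_j=v_+$ for
all $j$. Either way, $\ell=v_+$.
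\end{proof}

The statements in \cite{MB} count $(g_{\min},0)$ as propagating. The failure
there is easy to see directly. The first cell obeys
$dv/dt=(1-v)(v-v_T/2)^2$, so starting from rest it stalls at $v_1=v_T/2$,
below threshold.

\subsection{The propagation region has an explicit boundary}

To find the region, we solve condition (c) for $k$.

\begin{theorem}\label{thm:region}
Let $0<v_T<1/2$, $g>0$, and $k\ge0$. Propagation is persistent if and only if
\[
g\ge g_{\min},\qquad k\le k_{\rm prop}(g),\qquad (g,k)\ne(g_{\min},0),
\]
where
\begin{equation}\label{eq:kprop}
k_{\rm prop}(g)=\frac{f\bigl(\min\{2\sqrt g,\,v_E\}\bigr)}{g}=
\begin{cases}
(2\sqrt g-v_T)(1-2\sqrt g)/g & \text{if } g\le v_E^2/4,\\[2pt]
F'(v_E)/g & \text{if } g\ge v_E^2/4.
\end{cases}
\end{equation}
The function $k_{\rm prop}$ is continuous and vanishes at $g_{\min}$. For
$g_{\min}\le g\le v_E^2/4$, its value is the unique $k$ for which the graph of
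$G$ is tangent to the critical segment.
\end{theorem}

\begin{proof}
The function $f$ increases strictly on $[0,v_E]$, and $f(v_-)=gk$. The two
conditions $gk\le f(v_E)$ and $v_-\le2\sqrt g$ in Theorem~\ref{thm:limit} are
therefore together equivalent to
\[
gk\le f\bigl(\min\{2\sqrt g,\,v_E\}\bigr).
\]
The right-hand side is continuous in $g$, negative for $g<g_{\min}$, and zero
at $g_{\min}$. By \eqref{eq:line}, tangency means $v_-=2\sqrt g$. For
$2\sqrt g\in[v_T,v_E]$, this is the same as $gk=f(2\sqrt g)$.
\end{proof}

The optimal conductance can now be computed. For $g\le v_E^2/4$, completing
the square in $1/\sqrt g$ turns \eqref{eq:kprop} into
\[
k_{\rm prop}(g)=\frac{(1-v_T)^2}{v_T}
-v_T\left(\frac1{\sqrt g}-\frac{1+v_T}{v_T}\right)^{2}.
\]
We have $v_T/2<v_T/(1+v_T)<v_E/2$, and the second branch of \eqref{eq:kprop}
is decreasing. So on $[g_{\min},\infty)$, the function $k_{\rm prop}$ rises
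strictly from $0$ to a single peak and then falls strictly toward $0$. The
peak is at
\[
g=\left(\frac{v_T}{1+v_T}\right)^2,\qquad k=\frac{(1-v_T)^2}{v_T}.
\]
For $v_T=0.15$, these values are $g\approx0.017$ and $k\approx4.82$.

\section{Discussion}

The inequality $v_-\le2\sqrt g$ has one effect of the gap junctions on each
side. The right-hand side grows with the conductance to the upstream cell.
The left-hand side is the threshold of a cell that carries only its
downstream load $gk$. It grows with that load, and ceases to exist once the
load exceeds $F'(v_E)$. For any fixed $k>0$, strengthening all the junctions
therefore eventually blocks propagation.

The model, the maps $\varphi$ and $\psi$, the geometric criterion (b), and the
qualitative form of Theorem~\ref{thm:region} are due to Munro Krull and
B\"orgers \cite{MB}. Monotone iteration, and detecting a tangency by a double
root, are standard devices. The value $v_T^2/4$ is familiar from work on
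propagation failure in chains \cite{EN,Keener}. Kouvaris, Kori, and Mikhailov
\cite{KKM} studied the single-cell equation with $v_u=1$ as an approximation
for fronts on trees, and parametrized its saddle-node curve.

The boundary \eqref{eq:kprop} has also appeared before, in a different
problem. Hupkes, Juki\'c, Stehl\'ik, and \v{S}v\'igler
\cite[Theorem 2.6 and Proposition 2.9]{HJSS} consider traveling fronts on a
bi-infinite tree in which all voltages evolve together. Building on
\cite{Keener}, they obtain a sufficient condition for a front to move by
comparing the nonlinearity with a line, and they evaluate it for the cubic.
When their parameters $(a,d,k)$ are set equal to our $(v_T,gk,1/k)$, with
$k>0$, their boundary formulas become $k=k_{\rm prop}(g)$, solved for $gk$. We
therefore claim no novelty for the curve itself. Our contribution is the short
derivation from \eqref{eq:key} of the exact criterion for the iteration in
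\cite{MB}, including its boundary cases.

Finally, the factorization depends on $F$ being cubic, and the iteration
depends on treating downstream neighbors as resting. We prove nothing here
about the neuron and myocyte models that are explored numerically in
\cite{MB}.

\end{document}
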